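# The effective number of comparisons in multi-sample testing of mean vectors with many groups and covariance heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the studentized maximum-type statistic for comparing $K$ mean vectors of dimension $p$ as $K\to\infty$. We assume bounded variance ratios, a regularity condition on the variances, sub-Gaussian coordinates and sufficiently large groups. Under a condition on the correlations, the null distribution is asymptotically that of the maximum of an explicit number of independent absolute normal variables. Apart from a boundary correction, a comparison counts only if its variance ratio is below $\kappa=\log(Kp)/\log K$. The correlation condition allows any pattern of correlations bounded by $c/\kappa$ with $c<1$, and no $c>1$ can be allowed. We obtain a closed-form critical value that uses only sample variances. For normal data with known, continuously spread variances, we also show that the size of the Tukey–Kramer procedure tends to zero at the rate $\log\log K/\sqrt{\log K}$, and we identify the constant.

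**Keywords** Multi-sample hypothesis · Many groups · Maximum-type statistics · Gumbel limit · Tukey–Kramer procedure

## 1 Introduction

Genetic screens and multi-centre studies record many features in each of many groups. The groups usually differ in size and variability, and the number of pairwise comparisons is very large. These comparisons overlap, so it is natural to ask how many of them a simultaneous test must pay for.

Let $\boldsymbol X_{i1},\dots,\boldsymbol X_{in_i}\in\mathbb R^p$, $i=1,\dots,K$, be independent groups of i.i.d. observations. Group $i$ has mean $\boldsymbol\mu_i$, covariance matrix $\boldsymbol\Sigma_i$, variances $\sigma_{il}^2>0$ and correlation matrix $\boldsymbol R_i=(r_{i,kl})$. The hypothesis of interest is

$$H_0:\boldsymbol\mu_1=\cdots=\boldsymbol\mu_K\quad\text{v.s.}\quad H_1:\boldsymbol\mu_i\ne\boldsymbol\mu_j\ \text{ for some } i\neq j .$$

For fixed $K$, Schott (2007) and Hu et al. (2017) proposed sum-of-squares tests, and Cai and Xia (2014) obtained a Gumbel limit for a maximum-type test under structural assumptions on the covariance. Chang et al. (2017) avoided such assumptions for $K=2$ by a parametric bootstrap. Wu and Hu (2024) extended that method to $K$ groups through the statistic

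$$T_{smax}=\max_{1\le l\le p}\ \max_{1\le i<j\le K}\frac{|\bar X_{il}-\bar X_{jl}|}{(\hat\sigma_{il}^2/n_i+\hat\sigma_{jl}^2/n_j)^{1/2}},$$

and based their screening threshold on the total number $K_s=pK(K-1)/2$ of comparisons. Lin et al. (2023) justified a related bootstrap for growing $K$ under variance decay. These bootstrap results do not describe how the critical value depends on the covariance matrices.

For $p=1$ and known variances, $T_{smax}$ becomes the Tukey–Kramer statistic. Hayter (1984) proved that equal variances make it stochastically largest, and Somerville (1993) examined how conservative the procedure can be. Kim (2021) derived many-group limits for maxima of pairwise kernel distances with identically distributed groups of equal size. Remark 3.2 of its revised version leaves the weighted statistic for unequal sizes open. Heiny et al. (2026) found Gumbel and non-Gumbel limits for Gaussian fields indexed by pairs, when all overlapping pairs have the same correlation. Covariance heterogeneity removes the symmetry on which these limits rest.

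In this paper we determine the effective number of comparisons in $T_{smax}$ as $K\to\infty$, under conditions (A.1)–(A.3) below. The answer is governed by

$$\kappa=\frac{\log(Kp)}{\log K}.$$

The following heuristic explains why. The critical value $t$ is close to $\sqrt{2\log(K^2p)}$. If a comparison with variance ratio $x\ge1$ exceeds $t$, its noisier mean typically deviates by $t\sqrt{x/(1+x)}$ standard errors. With high probability, however, none of the $Kp$ means deviates by more than $\sqrt{2\log(Kp)}$. These statements are compatible only if $x\le\kappa$.

We prove this cutoff, together with the boundary correction needed when $p$ is small. We also show that $1/\kappa$ is the threshold below which correlations have no effect, however dense they are.

Truncation followed by Poisson approximation is borrowed from Matthews and Rukhin (1993) and Jammalamadaka and Janson (2015), and is also used by Heiny et al. (2026). Constraints like the one in the heuristic are familiar from the generalized random energy model of Derrida (1985).

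Section 2 defines the effective number and the resulting test. Section 3 states the theoretical properties, Sect. 4 gives examples, and Sect. 5 discusses limitations. The proofs are in the Appendix.

*Notation.* Limits are taken as $K\to\infty$. The dimension $p\ge1$, the sample sizes and the distributions may depend on $K$. We write $N=\sum_i n_i$, $n=\min_i n_i$ and $\hat\sigma^2_{il}=n_i^{-1}\sum_j(X_{ijl}-\bar X_{il})^2$. The variable $Z$ is standard normal, with distribution function $\Phi=1-\bar\Phi$. Positive constants $c,C$ may change from line to line.

## 2 Methodology

### 2.1 The effective number of comparisons

Let $v_{il}=\sigma_{il}^2/n_i$ and $d_{ijl}=\log(v_{il}/v_{jl})$. We call $e^{|d_{ijl}|}$ the *variance ratio* of comparison $(i,j,l)$. Put

$$s=\Big\{\frac2{\log K}+\frac2{\log(Kp)}\Big\}^{1/2},\qquad h=s+\log\kappa,$$

$$g_{il}=\frac{\#\{1\le j\le K:|d_{ijl}|\le h\}}{K},\qquad g=\frac1{Kp}\sum_{i,l}g_{il}.$$

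Thus $g$ is the proportion of pairs with comparable variances. The corrected cutoff on the logarithmic scale, and the weight of a comparison, are

$$\lambda=\log\frac{\log(Kp/g)}{\log K},\qquad w(d)=P(|d+sZ|\le\lambda).$$

The *effective number of comparisons* is

$$K_e=\sum_{l=1}^p\sum_{i<j}w(d_{ijl}).\tag{1}$$

### 2.2 A test with a closed-form critical value

Let $\boldsymbol\xi_i\sim N(\boldsymbol0,\boldsymbol R_i)$ be independent and let $a_{ijl}=\{v_{il}/(v_{il}+v_{jl})\}^{1/2}$. The Gaussian analogue of $T_{smax}$ is

$$M=\max_{l}\max_{i\ne j}W_{ijl},\qquad W_{ijl}=a_{ijl}\xi_{il}-a_{jil}\xi_{jl}=-W_{jil}.$$

The bootstrap critical value $c_{s,\alpha}$ of Wu and Hu (2024) is the upper $\alpha$-quantile of $M$ when each $\boldsymbol\Sigma_i$ is replaced by the sample covariance matrix. The following alternative needs neither simulation nor sample correlations.

**Algorithm 1**

1. Compute $\hat K_e$ from (1), using $\hat\sigma_{il}^2$ in place of $\sigma^2_{il}$ throughout.
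2. Solve $\{2\Phi(\hat c_\alpha)-1\}^{\max(\hat K_e,1)}=1-\alpha$ for $\hat c_\alpha>0$.
3. Reject $H_0$ if $T_{smax}>\hat c_\alpha$.

## 3 Theoretical properties

We use the following conditions.

**(A.1)** For constants $D$ and $C_1$, we have $\max|d_{ijl}|\le D$, $\max_{i,l}g_{il}\le C_1g$ and $p/g\to\infty$.

**(A.2)** For constants $c_1,\bar r\in(0,1)$, we have $|r_{i,kl}|\le\bar r$ for all $i$ and $k\ne l$, and
$$\max_i\#\{k<l:|r_{i,kl}|>c_1/\kappa\}\le p\,(Kp)^{o(1)}.$$

**(A.3)** For a constant $C_2$, we have $\max_{i,l}E\exp\{(X_{i1l}-\mu_{il})^2/(C_2\sigma_{il}^2)\}\le2$, and $\log^5(pN)=o(n)$.

Write $F_K(t)=\{2\Phi(t)-1\}^{K_e}$ for $t\ge0$.

**Proposition 1** *Assume (A.1).*

*(i) If (A.2) holds, then $\sup_{t\ge0}|P(M\le t)-F_K(t)|\to0$.*

*(ii) For arbitrary correlation matrices, $P(M\le t)\ge F_K(t)-o(1)$ uniformly in $t\ge0$.*

**Remark 1** If $p\ge K^c$ for some $c>0$, then (A.1) only requires bounded variance ratios, since $g$ is then bounded away from zero by (3) below. The counting condition in (A.2) is automatic if $p=K^{o(1)}$, or if the $\boldsymbol R_i$ have uniformly bounded eigenvalues. It also allows dense correlation. For $p=K$, for instance, all correlations may equal $0.49$.

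Next, we state the results for the test statistic.

**Theorem 1** *Under $H_0$ and (A.3), Proposition 1 holds with $T_{smax}$ in place of $M$. In particular, under $H_0$ and (A.1)–(A.3), for every real $x$,*

$$P\big(T_{smax}^2-2\log K_e+\log\log K_e\le x\big)\to\exp(-\pi^{-1/2}e^{-x/2}).$$

**Theorem 2** *Fix $\alpha\in(0,1)$ and assume (A.1) and (A.3). Then $\hat K_e/K_e\to1$ in probability, and $\limsup P_{H_0}(T_{smax}>\hat c_\alpha)\le\alpha$. If (A.2) also holds, then $P_{H_0}(T_{smax}>\hat c_\alpha)\to\alpha$ and, whatever the mean vectors,*

$$\sqrt{\log(Kp)}\,(c_{s,\alpha}-\hat c_\alpha)\to0\quad\text{in probability}.$$

The next result describes what happens when the correlations exceed $1/\kappa$.

**Theorem 3** *Assume $H_0$, (A.3), bounded variance ratios and $\kappa\to\kappa_0\in(1,\infty)$. Suppose that the empirical distribution function of the $K_s$ variance ratios converges weakly to $H$. Fix $\rho\in(1/\kappa_0,1)$ and suppose that $H$ is continuous at*

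$$\kappa_\rho=\frac1{\rho(1+\kappa_0)-1}<\kappa_0 .$$

*Let $2K_s\bar\Phi(t)\to\tau\in(0,\infty)$.*

*(i) If $|r_{i,kl}|\le\rho$ for all $i$ and $k\ne l$, then $\limsup P(T_{smax}\le t)\le e^{-\tau H(\kappa_\rho)}$.*

*(ii) If $r_{i,kl}=\rho$ for all $i$ and $k\ne l$, then $P(T_{smax}\le t)\to e^{-\tau H(\kappa_\rho)}$.*

**Remark 2** If $H$ is continuous at $\kappa_0$, then $F_K(t)\to e^{-\tau H(\kappa_0)}$ in this setting. The limit in Theorem 1 therefore fails under equicorrelation whenever $H(\kappa_\rho)<H(\kappa_0)$. Hence no $c_1>1$ can be allowed in (A.2).

The last result concerns continuously spread variances, and includes the univariate case.

**Theorem 4** *Assume bounded variance ratios. Suppose that the empirical distribution function of $\log v_{1l},\dots,\log v_{Kl}$, after a shift that may depend on $K$ and $l$, is within $o(1/\log K)$ of a fixed distribution function, in the supremum norm and uniformly in $l$. Suppose that the latter has a bounded density $f_0$.*

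*(i) Condition (A.1) holds for every sequence $p\ge1$, and $K_e$ is asymptotically equivalent to the number of comparisons with variance ratio at most*
$$\frac{\log(Kp\sqrt{\log K})}{\log K}.$$
*If $\log p=o(\log K)$, then $K_e/K_s\sim2\|f_0\|_2^2\log(p\sqrt{\log K})/\log K$.*

*(ii) Let $p=1$ and $\alpha\in(0,1)$. Let $q_{K,\alpha}$ be the upper $\alpha$-quantile of the range of $K$ independent standard normal variables, and $x_\alpha$ that of the sum of two independent standard Gumbel variables. For normal data with known variances, the size of the Tukey–Kramer procedure is*

$$P\big(M>q_{K,\alpha}/\sqrt2\big)\sim2\sqrt{2\pi}\,\|f_0\|_2^2\,e^{-x_\alpha}\,\frac{\log\log K}{\sqrt{\log K}}.$$

## 4 Examples

The following values come directly from (1). We assume $H_0$, (A.2) and (A.3).

*Model I: polynomial dimension.* Let the variance ratios be bounded with limiting distribution function $H$, and let $\kappa\to\kappa_0\in(1,\infty)$, a continuity point of $H$. Then $K_e/K_s\to H(\kappa_0)$. The Bonferroni test at nominal level $\alpha$ has limiting size $1-e^{-\alpha H(\kappa_0)}$.

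*Model II: two variance levels.* Let $p=K$. Let $v_{il}=v$ for half of the groups and $v_{il}=\gamma v$ for the others, with $\gamma\ge1$ fixed. Then $K_e/K_s$ tends to $1$ if $\gamma<2$, to $3/4$ if $\gamma=2$, and to $1/2$ if $\gamma>2$.

*Model III: equal variances.* Let $v_{1l}=\dots=v_{Kl}$ for each $l$, and let $p\to\infty$. If $\log p/\sqrt{\log K}\to u\in[0,\infty]$, then
$$K_e/K_s\to2\Phi(u/2)-1.$$
Even without heterogeneity, the full count $K_s$ is thus correct only when $\log p\gg\sqrt{\log K}$. For $p=1$, the variable $\sqrt2M$ is a normal range, whose limit is a sum of two Gumbel variables. The requirement $p/g\to\infty$ therefore cannot be dropped.

## 5 Conclusion and discussion

Under (A.1)–(A.3), the limiting null distribution of $T_{smax}$ depends on the covariance matrices only through $K_e$, which is a function of their diagonals and the sample sizes. The closed-form critical value then agrees asymptotically with the bootstrap. Without (A.2), it still keeps the asymptotic level.

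We have not treated unbounded variance ratios, or bounded $p$ with a positive proportion of nearly equal variances. We give no convergence rates and report no simulations. Since $s$ decays only logarithmically, we expect slow convergence, and the bootstrap may be preferable for moderate $K$.

## A. Appendix

We first collect auxiliary results. Throughout, $L=\log K$ and $\delta=\min(\lambda,s)$, so that $s\asymp L^{-1/2}$ and $Kp=K^\kappa$. Inequalities are asserted for large $K$. When we distinguish asymptotic cases, we pass to subsequences.

**Lemma 1** (Known results)

*(i) (Arratia et al. 1989, Theorem 1.) Let $I_u$ be finitely many indicators. Suppose that each $I_u$ is independent of $\{I_v:v\notin B_u\}$, where $u\in B_u$. Then*
$$\Big|P\Big(\sum I_u=0\Big)-e^{-\sum EI_u}\Big|\le\sum_u\sum_{v\in B_u}EI_uEI_v+\sum_u\sum_{v\in B_u\setminus\{u\}}EI_uI_v.$$

*(ii) (Nelson 1973.) Let $(X,Y)$ be standard bivariate normal with correlation $r$. Then $\|E\{f(X)\mid Y\}\|_{1+\epsilon}\le\|f(X)\|_{1+r^2\epsilon}$ for $\epsilon>0$. By Hölder's inequality, if $0\le f_1,f_2\le1$ and $|r|\le r_0\le 1$, then*
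$$Ef_1(X)f_2(Y)\le\{Ef_1(Z)\,Ef_2(Z)\}^{1/(1+r_0)}.$$

*(iii) (Slepian 1962; Royen 2014.) For a centred Gaussian vector with unit variances, the probability that its maximum is at most $t$ does not decrease when the correlations increase. Under a centred Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.*

*(iv) (Chernozhukov et al. 2022, Theorem 2.1.) Let $\boldsymbol Y_1,\dots,\boldsymbol Y_N\in\mathbb R^m$ be independent and centred. Suppose that $N^{-1}\sum_kEY_{ku}^2=1$, $N^{-1}\sum_kEY_{ku}^4\le B_N^2$ and $Ee^{|Y_{ku}|/B_N}\le2$ for all $k,u$. Then $\max_uN^{-1/2}\sum_kY_{ku}$ is within Kolmogorov distance $C\{B_N^2\log^5(mN)/N\}^{1/4}$ of its Gaussian analogue.*

*(v) (Chernozhukov et al. 2015, Theorems 2 and 3.) Consider centred Gaussian vectors in $\mathbb R^m$ with unit variances. If two covariance matrices differ entrywise by at most $\Delta$, the maxima are within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(m/\Delta)\}^{2/3}$. Each maximum lies in a given interval of length $2\epsilon$ with probability at most $4\epsilon(1+\sqrt{2\log m})$.*

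Let $\nu_{il}$ be the empirical distribution of $d_{i1l},\dots,d_{iKl}$, and let $\nu$ be the average of the $\nu_{il}$. Thus $g=\nu[-h,h]$. Put
$$\Theta(x)=\int P(|d+sZ|\le x)\,\nu(\mathrm dd),\qquad\theta=\Theta(\lambda).$$

**Lemma 2** *For every interval $J$ and $u>0$,*
$$\nu(J)\le(|J|/u+3)\,\nu[-u,u].\tag2$$
*If the variance ratios are bounded, then*
$$g\ge c\min(h,1)\ge cs.\tag3$$
*Under (A.1), the following also hold.*

*(i) $\nu_{il}(J)\le Cg(1+|J|/h)$ for all $i,l$ and intervals $J$.*

*(ii) $\log\kappa\le\lambda\le\log\kappa+C(\log L)/L\le h$, and $L\delta\to\infty$.*

*(iii) $\theta\asymp g\delta/s$, $L\theta\to\infty$, $K_e\sim\theta K_s$ and $\Theta(\lambda+o(\delta))\sim\theta$.*

*Proof* Fix $l$ and sort the numbers $\log v_{il}$ into consecutive bins of length $u$, with counts $m_k$. If $d_{ijl}\in J$, the difference of the two bin indices takes one of at most $|J|/u+3$ values. For each value $k'$, we have $\sum_km_km_{k+k'}\le\sum_km_k^2$, and the last sum counts only pairs with $|d_{ijl}|\le u$. Averaging over $l$ gives (2). Taking $J=[-D,D]$ and $u=h$ gives (3).

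If an interval of length at most $h$ contains some $d_{ijl}$, its $\nu_{il}$-measure is at most $g_{jl}\le C_1g$. This proves (i). Part (ii) follows from (3), $p/g\to\infty$ and
$$e^\lambda=\kappa+L^{-1}\log(1/g)=1+L^{-1}\log(p/g).$$

By (2), intervals of length $s$ have $\nu$-measure at most $4g$. The convolution of $\nu$ with $N(0,s^2)$ therefore has density at most $Cg/s$, and $\Theta$ is Lipschitz with constant $Cg/s$. Also $\theta\le5g$, by (2) and $\lambda\le h$. Hence $\theta\le Cg\delta/s$.

Conversely, if $|d|\le h\le\lambda+s$, then $[-\lambda,\lambda]$ contains an interval of length $\delta$ lying within $2s$ of $d$. Thus $w(d)\ge c\delta/s$, and $\theta\ge cg\delta/s\ge c\delta$. The rest of (iii) follows, because the terms with $i=j$ have $\nu$-mass $1/K=o(\theta)$. □

The next lemma identifies $K_e$. Its first limit does not depend on the truncation parameter $\beta$.

**Lemma 3** *Assume (A.1), and let $2K_e\bar\Phi(t)\to\tau\in(0,\infty)$. For fixed $\beta>0$, define $b_\beta$ by $Kp\bar\Phi(b_\beta)=\beta$, and let*
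$$A_{ijl}(\beta)=\{W_{ijl}>t,\ \xi_{il}\le b_\beta,\ -\xi_{jl}\le b_\beta\}.$$
*Then*
$$\sum_l\sum_{i\ne j}P\{A_{ijl}(\beta)\}\to\tau,\qquad\max_{i,l}\sum_{j\ne i}P\{A_{ijl}(\beta)\}\le\frac C{Kp}.$$

*Proof* Let $\xi,\eta$ be independent standard normal variables. Let $W=a\xi+a'\eta$, where $a,a'>0$, $a^2+a'^2=1$ and $a^2/a'^2=e^d$. Put $b=b_\beta$ and $q(d)=P(\xi\le b,\eta\le b\mid W>t)$. Since $K^2p\theta\bar\Phi(t)\to\tau$ and $1/K=o(\theta)$, it suffices to prove

$$\int q\,\mathrm d\nu\sim\theta,\qquad\max_{i,l}\int q\,\mathrm d\nu_{il}\le C\theta.\tag4$$

*Step 1: the cutoff.* Let $T=t^2/2$ and $B=b^2/2$. Mills' ratio and $|\log\theta|\le\log L$ give $T\asymp B\asymp\kappa L$ and

$$B=\kappa L-\tfrac12\log(\kappa L)+O(1),\qquad T-B=L+\log\theta+O(1).\tag5$$

Define the decreasing function $\lambda_x=\log\{B/(T-B+x)\}$ of $x\ge0$. We claim that, for each fixed $x$,

$$\lambda_x=\lambda+o(\delta).\tag6$$

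Put $y=\log(p/g)\to\infty$. If $y/\log L\to\infty$, then $(\log L)/L=o(\delta)$. Both $\lambda_x$ and $\lambda$ equal $\log\kappa+O\{(\log L)/L\}$, so (6) holds.

If $y=O(\log L)$, then $\kappa\to1$, $\delta=\lambda\sim y/L$ and $\theta\asymp gy/\sqrt L$. By (5),
$$B-(T-B+x)=\log p-\tfrac12\log L-\log\theta+O(1)=y-\log y+O(1).$$
Thus $\lambda_x\sim y/L$, and (6) holds again.

Now let $X=(\xi^2+\eta^2)/2-T$ and $Y=\log(\xi^2/\eta^2)$. On $\{W>t\}$ we have $X>0$. Since $t>b$, on this event the constraints $\xi,\eta\le b$ force both variables to be positive. As $\max(\xi^2,\eta^2)/2=(T+X)/(1+e^{-|Y|})$, we obtain

$$q(d)=P(\xi>0,\ \eta>0,\ |Y|\le\lambda_X\mid W>t).\tag7$$

*Step 2: the case $\lambda\ge c$.* Here $\delta=s$ and $\theta\asymp1$. It suffices to show that $q(d)-w(d)\to0$ along every sequence $d\in[-D,D]$.

The variable $V=a'\xi-a\eta$ is standard normal and independent of $W$, with $\xi=aW+a'V$ and $\eta=a'W-aV$. Given $W>t$, we have $W=t+O_p(1/t)$. Hence $X=O_p(1)$, both $\xi$ and $\eta$ are positive with probability tending to one, and

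$$Y=d+s_dV+o_p(s),\qquad\lambda_X=\lambda+o_p(s),\qquad s_d=\frac{4\cosh(d/2)}t=O(s).$$

We may assume that $(\lambda-|d|)/s\to u\in[-\infty,\infty]$. If $u$ is infinite, both $q(d)$ and $w(d)$ tend to $\Phi(u)$. If $u$ is finite, then $\kappa$ is bounded and $|d|=\log\kappa+o(1)$, so that
$$s_d^2\sim\frac{4(1+\kappa)^2/\kappa}{2(1+\kappa)L}=s^2.$$
Both again tend to $\Phi(u)$.

*Step 3: the case $\lambda\to0$.* Here $\kappa\to1$ and $s\sim4/t$. We use polar coordinates in the positive quadrant, where the angle $\omega$ satisfies $\cot\omega=e^{Y/2}$. There $(X,Y)$ has density $e^{-T-x}/\{8\pi\cosh(z/2)\}$ at $(x,z)$. With $\cot\omega_0=e^{d/2}$, the event $W>t$ is $X>T\tan^2(\omega-\omega_0)$. Equivalently, it is $X>Q(d,Y)$, where

$$Q(d,z)=T\,\frac{\sinh^2\{(d-z)/4\}}{\cosh^2\{(d+z)/4\}}.$$

By (6), $\lambda_x\le2\lambda\to0$ for all $x\ge0$. Thus (7) gives, uniformly in $d$,

$$q(d)=\frac{1+o(1)}{\sqrt{2\pi}}\int_0^\infty e^{-x}G(x,d)\,\mathrm dx,\qquad G(x,d)=s^{-1}\operatorname{Leb}\{z:|z|\le\lambda_x,\ Q(d,z)<x\}.$$

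Fubini's theorem also gives

$$w(d)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-x}G_0(x,d)\,\mathrm dx,\qquad G_0(x,d)=s^{-1}\operatorname{Leb}\{z:|z|\le\lambda,\ (d-z)^2<2xs^2\}.$$

Let $\mu$ be $\nu$ or any $\nu_{il}$. For an interval $J$ with $|J|\le4h$ and for $A\ge1$,

$$s^{-1}\int\operatorname{Leb}\{z\in J:|d-z|\le As\}\,\mu(\mathrm dd)\le CAg\min(|J|/s,1).\tag8$$

Indeed, the left side equals both $s^{-1}\int_J\mu[z-As,z+As]\,\mathrm dz$ and $\int_{-A}^A\mu(J+su)\,\mathrm du$, and Lemma 2(i) applies to each.

For $|d|\le D$ and $|z|\le2\lambda$, we have $Q(d,z)\ge c(d-z)^2/s^2$. Hence (8) yields

$$\int\{G(x,d)+G_0(x,d)\}\,\mu(\mathrm dd)\le C(1+\sqrt x)\,\theta.\tag9$$

This proves the second part of (4).

Moreover, $Q(d,z)=(d-z)^2/(2s^2)+o(1)$ uniformly when $|z|\le2\lambda$ and $|d-z|=O(s)$. For fixed $x$, replacing $\lambda_x$ by $\lambda$ changes $\int G(x,\cdot)\,\mathrm d\nu$ by $o(\theta)$, by (6) and (8). Therefore, for fixed $x,\epsilon>0$,

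$$\int G_0(x-\epsilon,\cdot)\,\mathrm d\nu-o(\theta)\le\int G(x,\cdot)\,\mathrm d\nu\le\int G_0(x+\epsilon,\cdot)\,\mathrm d\nu+o(\theta).$$

Integrate against $e^{-x}$, using (9) and dominated convergence. All limit points of $\theta^{-1}\int q\,\mathrm d\nu$ then lie in $[e^{-\epsilon},e^\epsilon]$. Letting $\epsilon\downarrow0$ proves (4). □

To control the correlations we use the convex function $\psi$ given by $\psi(x)=x^2$ for $x\le1$ and $\psi(x)=2x-1$ for $x>1$.

**Lemma 4** *Let $\boldsymbol\zeta\in\mathbb R^k$ be centred Gaussian with unit variances and correlations $r_{uv}$. Let $f_u:\mathbb R\to[0,1]$ be continuous and nondecreasing, with $Ef_u(Z)\le m$. For $\rho\in[0,1)$ and $\epsilon\in(0,1]$,*

$$E\psi\Big(\sum_uf_u(\zeta_u)\Big)\le2\big\{km^{1/(1+\rho\epsilon)}\big\}^{1+\epsilon}+\sum_uEf_u(Z)^2+2\sum_{u<v:\,r_{uv}>\rho}Ef_u(\zeta_u)f_v(\zeta_v).$$

*Proof* Let $\zeta'_u=\sqrt\rho\,U+\sqrt{1-\rho}\,e_u$, where $U,e_1,\dots,e_k$ are standard normal and independent of each other and of $\boldsymbol\zeta$. Put $S'=\sum_uf_u(\zeta_u')$.

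We first compare $\boldsymbol\zeta$ with $\boldsymbol\zeta'$. For this step, mollification lets us take $f_u$ and $\psi$ smooth, with $f_u'\ge0$ and $0\le\psi''\le2$. Evaluate the $f_u$ at $\sqrt y\,\boldsymbol\zeta+\sqrt{1-y}\,\boldsymbol\zeta'$. Gaussian integration by parts gives

$$\frac{\mathrm d}{\mathrm dy}E\psi\Big(\sum f_u\Big)=\sum_{u<v}(r_{uv}-\rho)E(\psi''f_u'f_v')\le2\sum_{u<v:\,r_{uv}>\rho}\frac{\mathrm d}{\mathrm dy}E(f_uf_v).$$

Integrating over $[0,1]$ shows that $E\psi(\sum f_u(\zeta_u))-E\psi(S')$ is at most the last term in the lemma.

Given $U$, the summands of $S'$ are independent. Since $\psi'$ is 2-Lipschitz,
$$E\psi(S')\le E\psi\{E(S'\mid U)\}+\sum_uEf_u(Z)^2.$$
Finally, $\psi(x)\le2x^{1+\epsilon}$ for $x\ge0$. Minkowski's inequality and Lemma 1(ii) give $\|E(S'\mid U)\|_{1+\epsilon}\le km^{1/(1+\rho\epsilon)}$. □

### A.1 Proof of Proposition 1

Assume (A.2), and let $2K_e\bar\Phi(t)\to\tau\in(0,\infty)$. We show that $P(M\le t)\to e^{-\tau}$. Since $K_e\to\infty$, we also have $F_K(t)\to e^{-\tau}$, and (i) then follows by monotonicity.

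Fix a large $\beta\geq 2$ and put $\rho=c_1/\kappa$. Constants below do not depend on $\beta$. For $i\ne j$, let
$$N_{ij}=\sum_l\big[\mathbf 1\{A_{ijl}(\beta)\}+\mathbf 1\{A_{jil}(\beta)\}\big].$$
Lemma 3 gives $\sum_{i<j}EN_{ij}\to\tau$. Applying it with both $\beta$ and $1/\beta$, we get

$$P\Big(M>t,\sum_{i<j}N_{ij}=0\Big)\le P\big(\max_{i,l}|\xi_{il}|>b_{1/\beta}\big)+\sum_{l,\,i\ne j}P\{A_{ijl}(1/\beta)\setminus A_{ijl}(\beta)\}\le\frac2\beta+o(1).\tag{10}$$

*Step 1: exceedances sharing one group.* Define
$$m_{il}(x)=\sum_{j\ne i}P(a_{ijl}x+a_{jil}Z>t,\ Z\le b_1),\qquad f_{il}(x)=m_{il}\{\min(x,b_\beta)\}.$$
Both functions are continuous and nondecreasing. Lemma 3 with parameter $1$ gives $E\{m_{il}(Z)\mathbf 1(Z\le b_1)\}\le C/(Kp)$. Since $P(b_\beta<Z\le b_1)=(\beta-1)/(Kp)$ and $P(Z>b_1)=1/(Kp)$, it follows that

$$f_{il}\le C/\beta\le1,\qquad Ef_{il}(Z)\le C/(Kp).$$

Put $S_i=\sum_l\{f_{il}(\xi_{il})+f_{il}(-\xi_{il})\}$. Then

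$$\sum_{j\ne i}E(N_{ij}\mid\boldsymbol\xi_i)\le S_i,\qquad ES_i\le C/K.\tag{11}$$

Choose $\epsilon\in(0,1]$ with $c_1(1+\epsilon)<1$, and apply Lemma 4 to the $2p$-vector $(\boldsymbol\xi_i,-\boldsymbol\xi_i)$. Since $(Kp)^\rho=K^{c_1}$,
$$2p\{C/(Kp)\}^{1/(1+\rho\epsilon)}\le CK^{-1+c_1\epsilon}.$$
Bounding the last term of Lemma 4 by (A.2) and Lemma 1(ii), we obtain

$$\sum_iE\psi(S_i)\le CK^{-\epsilon\{1-c_1(1+\epsilon)\}}+\frac C\beta+C(Kp)^{1+o(1)-2/(1+\bar r)}=\frac C\beta+o(1).\tag{12}$$

*Step 2: exceedances sharing both groups.* For $k\ne l$, the Cauchy–Schwarz inequality gives
$$|\operatorname{corr}(W_{ijk},W_{ijl})|\le\max(|r_{i,kl}|,|r_{j,kl}|).$$
Also $2\bar\Phi(t)\le CL/(K^2p)$ by Lemma 2(iii). Split the pairs $k<l$ according to whether this maximum exceeds $\rho$. Lemma 1(ii) gives

$$\begin{aligned}\sum_{i<j}E\binom{N_{ij}}2&\le\sum_{i<j}\sum_{k<l}P(|W_{ijk}|>t,\ |W_{ijl}|>t)\\&\le CL^2K^2p^2(K^2p)^{-2/(1+\rho)}+CL^2(K^2p)^{1+o(1)-2/(1+\bar r)}\to0.\end{aligned}\tag{13}$$

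The first term vanishes because it equals $CL^2K^{-2(1-c_1)/(1+\rho)}$.

*Step 3: Poisson approximation.* Let $I_{ij}=\mathbf 1(N_{ij}\ge1,\ S_i\le1,\ S_j\le1)$. Then
$$0\le N_{ij}-I_{ij}\le\binom{N_{ij}}2+N_{ij}\mathbf 1(S_i>1)+N_{ij}\mathbf 1(S_j>1).$$
By (11)–(13) and $x\mathbf 1(x>1)\le\psi(x)$,

$$\sum_{i<j}E(N_{ij}-I_{ij})\le C/\beta+o(1).\tag{14}$$

The indicator $I_{ij}$ depends only on $\boldsymbol\xi_i$ and $\boldsymbol\xi_j$. Apply Lemma 1(i), taking pairs to be neighbours when they share a group. The first error term is at most $\sum_i(ES_i)^2\le C/K$. For $j\ne j'$, the indicators $I_{ij}$ and $I_{ij'}$ are independent given $\boldsymbol\xi_i$. The second error term is therefore at most
$$\sum_iE\{S_i^2\mathbf 1(S_i\le1)\}\le\sum_iE\psi(S_i).$$

Together with (10), (12) and (14), this gives $\limsup|P(M\le t)-e^{-\tau}|\le C/\beta$. Letting $\beta\to\infty$ proves (i).

For (ii), Royen's inequality gives $P(M\le t)\ge\prod_lP(\max_{i<j}|W_{ijl}|\le t)$. The product is the distribution function of $M$ when every $\boldsymbol R_i$ is the identity, and (i) applies to that model. □

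### A.2 Proof of Theorem 1

Let $\Lambda=\log(pN)$ and
$$\Delta=\max_{i,k,l}\frac{|(\hat{\boldsymbol\Sigma}_i-\boldsymbol\Sigma_i)_{kl}|}{\sigma_{ik}\sigma_{il}},$$
where $\hat{\boldsymbol\Sigma}_i$ is the sample covariance matrix. Products of standardized coordinates are uniformly sub-exponential by (A.3). Bernstein's inequality and a union bound give

$$\Delta=O_p(\sqrt{\Lambda/n})=o_p(\Lambda^{-2}).\tag{15}$$

Let $T^*$ be $T_{smax}$ computed with the true variances. Under $H_0$, it is the largest of the $2K_s$ coordinates of a normalized sum of $N$ independent centred vectors. In coordinate $(i,j,l)$, an observation from group $i$ contributes $\sqrt{N/n_i}\,a_{ijl}$ times its standardized $l$-th entry. An observation from group $j$ contributes $-\sqrt{N/n_j}\,a_{jil}$ times that entry, and all others contribute zero.

Lemma 1(iv) applies with $B_N^2=CN/n$. The Kolmogorov distance between $T^*$ and $M$ is therefore $O\{(\Lambda^5/n)^{1/4}\}=o(1)$. In particular $T^*=O_p(\Lambda^{1/2})$, and (15) gives $T_{smax}-T^*=o_p(\Lambda^{-1/2})$. By Lemma 1(v),

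$$\sup_t|P(T_{smax}\le t)-P(M\le t)|\to0.\tag{16}$$

This uses only $H_0$ and (A.3), and it proves the first assertion. The Gumbel form follows because $2K_e\bar\Phi(t)\to\pi^{-1/2}e^{-x/2}$ when $t^2=2\log K_e-\log\log K_e+x$. □

### A.3 Proof of Theorem 2

By (15), $\max|\hat d_{ijl}-d_{ijl}|=o_p(1/L)=o_p(\delta)$. With probability tending to one,
$$\nu[-h/2,h/2]\le\hat g\le\nu[-2h,2h].$$
Then $g/7\le\hat g\le7g$ by (2), and so $|\hat\lambda-\lambda|\le(\log7)/L=o(\delta)$.

Consequently, there is a nonnegative $e=o_p(\delta)$ such that every estimated weight lies between $P(|d_{ijl}+sZ|\le\lambda-e)$ and $P(|d_{ijl}+sZ|\le\lambda+e)$, with probability taken over $Z$ only. Lemma 2(iii) gives $\hat K_e/K_e\to1$ in probability.

For small $\epsilon>0$, let $t_\pm=F_K^{-1}(1-\alpha\pm\epsilon)$. Then $P(t_-\le\hat c_\alpha\le t_+)\to1$. Both statements about size follow from Theorem 1 on letting $\epsilon\downarrow0$.

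The bootstrap version of $(W_{ijl})$ has unit variances, and its covariances differ from the true ones by $O_p(\Delta)$. By (15) and Lemma 1(v), the conditional distribution function of its maximum is uniformly within $o_p(1)$ of that of $M$. Under (A.2), Proposition 1 then gives $P(t_-\le c_{s,\alpha}\le t_+)\to1$. Mills' ratio yields $t_+-t_-\le C\epsilon/\sqrt{\log(Kp)}$ for large $K$. Neither critical value depends on the mean vectors, so the last assertion follows. □

### A.4 Proof of Theorem 3

By (16), it suffices to consider $M$. For a continuity point $x>0$ of $H$, put $\gamma=(1+\kappa_0)x/(1+x)$. Note that $t^2/2\sim(1+\kappa_0)L$, and that $\rho\gamma-1$ has the sign of $x-\kappa_\rho$.

(i) Let $\zeta_{il}^\pm=\sqrt\rho\,U_i+\sqrt{1-\rho}\,e_{il}^\pm$, with all $U_i$ and $e^\pm_{il}$ independent standard normal. Put $W'_{ijl}=a_{ijl}\zeta_{il}^++a_{jil}\zeta_{jl}^-$. Distinct entries of $(\boldsymbol\xi_i,-\boldsymbol\xi_i)$ have correlation at most $\rho$, so Slepian's inequality gives $P(M\le t)\le P(\max W'_{ijl}\le t)$.

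Take $x<\kappa_\rho$, so that $\gamma<1/\rho<\kappa_0$. Choose $\epsilon>0$ with $\rho\gamma<1-\epsilon$ and $\gamma<\kappa_0-2\epsilon$. For each ordered triple $(i,j,l)$ with $i\neq j$ and variance ratio at most $x$, let $J_{ijl}$ indicate the event

$$W'_{ijl}>t,\qquad U_i^2,\,U_j^2\le2(1-\epsilon)L,\qquad(\zeta_{il}^+)^2,\,(\zeta_{jl}^-)^2\le2(\kappa-\epsilon)L.$$

Given $W'_{ijl}>t$, we have $\zeta_{il}^+=a_{ijl}t+O_p(1)$ and $U_i=\sqrt\rho\,a_{ijl}t+O_p(1)$, and similarly for $j$. Both squared coefficients are at most $x/(1+x)$. Hence $EJ_{ijl}\sim\bar\Phi(t)$ uniformly, and $\sum EJ_{ijl}\to\tau H(x)$.

Apply Lemma 1(i), taking triples to be neighbours when they share a group. The first error term is $O(1/K)$. For the second, suppose that $W=\boldsymbol c'\boldsymbol Y+\sigma Z$, where $(\boldsymbol Y,Z)$ is standard Gaussian, $\sigma>0$ and $|\boldsymbol c|^2+\sigma^2=1$. Comparing densities and using $(\boldsymbol c'\boldsymbol y+\sigma z)^2\le|\boldsymbol y|^2+z^2$, we get

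$$P(W>t\mid\boldsymbol Y=\boldsymbol y)\le\sigma^{-1}e^{|\boldsymbol y|^2/2}\bar\Phi(t).$$

Condition on $(U_i,U_j,\zeta^+_{il},\zeta^-_{jl})$ with $J_{ijl}=1$. The other neighbours fall into three classes, in each of which $\sigma$ is bounded below.

| Neighbour shares | Number, at most | Conditional exceedance probability, at most |
|---|---|---|
| one of $\zeta_{il}^+,\zeta_{jl}^-$ (and so only one group) | $2K$ | $CK^{\kappa-\epsilon}\bar\Phi(t)$ |
| one group and no $\zeta$ variable | $4Kp$ | $CK^{1-\epsilon}\bar\Phi(t)$ |
| both groups (and so no $\zeta$ variable) | $2p$ | $CK^{2-2\epsilon}\bar\Phi(t)$ |

Since $\bar\Phi(t)\asymp1/(K^2p)$ and $K^\kappa=Kp$, the second error term is $O(K^{-\epsilon})$. Thus $\limsup P(M\le t)\le e^{-\tau H(x)}$. Let $x\uparrow\kappa_\rho$.

(ii) Write $\xi_{il}=\sqrt\rho\,U_i+\sqrt{1-\rho}\,e_{il}$ and take $x>\kappa_\rho$, so that $\rho\gamma>1$. The event $\mathcal E=\{\max_iU_i^2\le2L\}$ has probability tending to one.

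Consider a comparison with variance ratio above $x$. Given $W_{ijl}>t$, the factor $U$ of its noisier group satisfies $U^2/2\ge\{\rho\gamma-o_p(1)\}L$. Hence $P(W_{ijl}>t,\ \mathcal E)=o\{\bar\Phi(t)\}$ uniformly. By a union bound, the probability that any such comparison exceeds $t$ tends to zero.

Applying Royen's inequality to the events $\{|W_{ijl}|\le t\}$ for the remaining comparisons gives $\liminf P(M\le t)\ge e^{-\tau H(x)}$. Let $x\downarrow\kappa_\rho$ and use (i). □

### A.5 Proof of Theorem 4

(i) The assumption gives $g_{il}\le C\min(h,1)$. With (3), we get $\max g_{il}\le Cg$ and $g\asymp\min(h,1)$. If $\log p\le\sqrt L$, then $g\asymp L^{-1/2}$. Otherwise $\log(1/g)=O(\log L)=o(\log p)$. In both cases
$$\log(p/g)\sim\log(p\sqrt L)\to\infty,$$
so (A.1) holds.

The distribution function of $\nu$ is uniformly within $o(1/L)$ of the one with density $d\mapsto\int f_0(u)f_0(u+d)\,\mathrm du$. This density is bounded and continuous, and equals $\|f_0\|_2^2$ at zero. Put $\lambda'=\log\{\log(Kp\sqrt L)/L\}$.

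If $\lambda\to0$, then $\lambda\sim\lambda'\sim\log(p\sqrt L)/L\gg1/L$. Since $s\to0$, both $\theta$ and $\nu[-\lambda',\lambda']$ are asymptotic to $2\lambda\|f_0\|_2^2$. If $\lambda\ge c$, then $\lambda'-\lambda\to0$, so these two quantities differ by $o(1)$, while $\theta\asymp1$. This proves (i).

(ii) Let $K\bar\Phi(b)=1$. The range $R$ of $K$ independent standard normal variables has the classical property that $b(R-2b)$ converges in distribution to the sum of two independent standard Gumbel variables (see Jammalamadaka and Janson 2015, Theorem 5.4). For $t=q_{K,\alpha}/\sqrt2$, we therefore have $t^2/2=b^2+x_\alpha+o(1)$. Since $e^{-b^2}\sim2\pi b^2/K^2$ and $b^2\sim2L$,

$$K^2\bar\Phi(t)\sim\sqrt{2\pi L}\,e^{-x_\alpha}.$$

Write $\alpha_K=P(M>t)$. Form an auxiliary model from $p'=\lceil\sqrt L/\log L\rceil$ independent copies of the single coordinate. It satisfies (A.1) and (A.2). By (i), its effective number $K_e'$ satisfies

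$$2K_e'\bar\Phi(t)\sim p'\cdot2\|f_0\|_2^2\,\frac{\log L}L\cdot K^2\bar\Phi(t)\to\tau:=2\sqrt{2\pi}\,\|f_0\|_2^2\,e^{-x_\alpha}.$$

Proposition 1 gives $(1-\alpha_K)^{p'}\to e^{-\tau}$. As $p'\to\infty$, we conclude that $\alpha_K\sim\tau/p'$. □
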